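# Existence of Bounded Disturbance Observers and the Order of Their Minimax Error under Partial Knowledge of the Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a bounded disturbance observer (DO) exists for a linear time-invariant discrete-time plant and exosystem. The initial state may be arbitrary in some directions, bounded in others, and known exactly in the rest. The noise ranges lie between two balls and enter through arbitrary matrices, so exact measurements are allowed. We prove that the minimax error is infinite infinitely often, is eventually zero, or has order $\rho^k k^\alpha$ with an integer $\alpha$. In the last case, the lower bound holds at least once in every time window of fixed length. The order is computed from the system data, which gives a necessary and sufficient existence condition. For full-dimensional initial ranges and disturbances with bounded increments, the condition consists of two rank equalities. This corrects and extends the existence theorem of Li, Cong and Dong, whose condition is not necessary when the initial plant state is bounded. A linear DO with fixed memory attains the optimal order.

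## I. Introduction

### A. Motivation and Related Work

A disturbance observer (DO) reconstructs an unmeasured input of a plant from the known inputs and the measurements [2]. In discrete time, the disturbance changes between samples, so the usual aim is to keep the error bounded. The designs in [3]–[5] come with conditions for their own observer structures. Li, Cong and Dong [1] asked when *any* bounded DO exists, and answered with a rank condition on the plant matrices.

The answer must also depend on what is known about the initial state. In this respect, the available conditions form two classes.

- **Arbitrary initial state.** Functional observability and detectability [6], [7] describe when a linear function of the state can be recovered from any initial state. Their strong versions allow unbounded unknown inputs [8]. The condition of [1] belongs to this class, although it is stated for every initial range of the plant state.
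- **Bounded initial state.** Zhang, Ayoub and Sundaram [10] characterize when bounded initial states, inputs and outputs force the whole state to be bounded. Sufficient conditions for bounded set-membership filtering of the whole state appear in [9] and [11]. Both [10] and [11] admit certain marginally stable unobservable modes.

The DO problem lies between these classes. The initial disturbance is typically arbitrary, the plant state may be known roughly or in part exactly, and only a part of the augmented state is wanted. We know of no necessary and sufficient condition covering this situation, and of no result giving the order of the smallest achievable error in it.

### B. Our Contributions

All results concern time-invariant systems under Assumptions 1 and 2 below.

- We find the order of the minimax error and a necessary and sufficient existence condition (Theorem 1). Measurement noise, unstable exosystems, and lower-dimensional initial ranges are allowed.
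- We reduce the condition to subspace tests when no exponentially growing unobservable mode appears in the disturbance (Theorem 2), and when the initial range is full-dimensional (Theorem 3). In the latter case, Corollary 1 gives rank tests for the model of [1] and its noisy and higher-order versions.
- We construct a linear DO with fixed memory that is bounded whenever any DO is. Its error is then within a constant factor of the minimax error at all large times (Theorem 4).

### C. Notation and Preliminaries

The range of an uncertain variable [13] is written $[\![\cdot]\!]$. The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbb B$ is the unit ball, and $\operatorname{col}$ stacks matrices. We write $s_k\lesssim s'_k$ if $s_k\le c\,s'_k$ for all large $k$, with $c$ independent of $k$. The symbol $\asymp$ means that this holds in both directions.

A sequence $s_k$ is identified with the series $s=\sum_{k\ge0}s_k\zeta^k$, and is called *rational* if this series is a rational function. For large $k$, it then has a unique expansion $s_k=\sum_\lambda\lambda^kp_\lambda(k)$ with distinct $\lambda\ne0$ and nonzero polynomials $p_\lambda$ [14]. Rational sequences are closed under sums, termwise products, and the substitutions $k\mapsto ik+j$.

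Let $\rho$ be the largest $|\lambda|$ in the expansion, and let $\alpha$ be the largest degree of $p_\lambda$ with $|\lambda|=\rho$. We put $\operatorname{ord}s=\rho^kk^\alpha$, or $\operatorname{ord}s=0$ if $s_k$ is eventually zero. For a polynomially bounded rational sequence, $\deg s$ is the least integer $j\ge0$ with $s_k=O(k^j)$.

Let $\varphi_k$ be either $0$ or $\rho^kk^\alpha$, with $\rho>0$ and $\alpha$ real. A nonnegative sequence $s_k$ *has rate* $\varphi_k$ if, for some fixed $j_0$,
$$\max_{0\le j\le j_0}s_{k+j}\asymp\varphi_k .$$
The window allows for oscillations such as $|\cos(k\pi/2)|$. A sequence has at most one rate, and the rate of a sum is the larger of the two rates.

## II. System Model and Problem Description

Consider the plant and the exosystem
$$x_{k+1}=\Phi x_k+\Gamma u_k+Gd_k+Ew_k,\qquad y_k=\Xi x_k+Dw_k, \tag{1}$$
$$\xi_{k+1}=S\xi_k+Fw_k,\qquad d_k=J\xi_k. \tag{2}$$
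Here $x_k\in\mathbb R^n$ is the state, $d_k\in\mathbb R^q$ is the disturbance, and $u_k$ is a known input. The vector $w_k$ collects all noises. The model of [1] has $S=F=J=I$, $E=0$, $D=0$, and arbitrary $\xi_0$. Let $z_k=\operatorname{col}(x_k,\xi_k)\in\mathbb R^N$.

**Assumption 1 (Unrelatedness).** Every combination of $z_0\in[\![z_0]\!]$ and $w_k\in[\![w_k]\!]$, $k\ge0$, can occur.

**Assumption 2 (Ranges).** There are known vectors $\bar z,c_k$, matrices $Z,Q$, and $\varepsilon>0$ such that
$$Z\{\theta:\|Q\theta\|\le\varepsilon\}\subseteq[\![z_0]\!]-\bar z\subseteq Z\{\theta:\|Q\theta\|\le\varepsilon^{-1}\},$$
$$\varepsilon\mathbb B\subseteq[\![w_k]\!]-c_k\subseteq\varepsilon^{-1}\mathbb B\quad\text{for all }k.$$

The initial state is thus known exactly modulo $\operatorname{im}Z$, and is arbitrary along $\mathcal V=Z\ker Q$. We call its range *full-dimensional* if $\operatorname{rank}Z=N$. Every sum of a subspace and a nonempty bounded convex set is an admissible initial range. Every fixed bounded convex noise range is admissible after it is parametrized on its affine hull.

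Subtracting the known trajectory generated by $\bar z$, $c_k$ and $u_k$ gives
$$z_{k+1}=Az_k+Bw_k,\quad y_k=Cz_k+Dw_k,\quad d_k=Lz_k,\quad z_0=Z\theta, \tag{3}$$
where
$$A=\begin{bmatrix}\Phi&GJ\\0&S\end{bmatrix},\quad B=\begin{bmatrix}E\\F\end{bmatrix},\quad C=[\Xi\;\;0],\quad L=[0\;\;J].$$
Theorems 1–4 hold for any system (3), with or without this block structure. We write $\mathcal N$ for the unobservable subspace of $(A,C)$.

A DO is any family of maps $y_{0:k}\mapsto\hat d_k$. Let $[\![d_k]\!]^+$ be the set of values of $d_k$ consistent with $y_{0:k}$.

**Definition 1 (Bounded DO [1]).** A DO is bounded if, along every possible measurement record,
$$\limsup_{k\to\infty}\ \sup_{d_k\in[\![d_k]\!]^+}\|\hat d_k-d_k\|<\infty .$$

The *minimax error* $e_k\in[0,\infty]$ is the infimum, over all DOs, of the supremum of $\|\hat d_k-d_k\|$ over all admissible initial states and noises.

**Problem 1 (Existence and Rate).** For which systems and ranges does a bounded DO exist, and what is the rate of $e_k$?

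**Problem 2 (Complete Observer).** Can a DO with fixed memory attain this rate?

Section III solves Problem 1, and Section IV solves Problem 2. Section V gives examples.

## III. Analysis of the Existence Condition

### A. Existence Condition and Rate of the Minimax Error

A trajectory $(\theta,w)$ of (3) is *invisible up to* $k$ if $y_{0:k}=0$, and *invisible* if $y\equiv0$. Its *size* at time $k$ is $\max\{\|Q\theta\|,\|w_0\|,\dots,\|w_k\|\}$. Let $r_k$ be the supremum of $\|d_k\|$ over trajectories that are invisible up to $k$ and have size at most one. The first lemma is the standard two-point argument of optimal recovery [15].

**Lemma 1.** We have $\varepsilon r_k\le e_k\le2r_k/\varepsilon$. A bounded DO exists if and only if $\limsup_k r_k<\infty$.

*Proof.* Take a trajectory counted in $r_k$. Its multiples by $\pm\varepsilon$ are admissible up to time $k$ and produce the zero record. Hence every DO has worst-case error at least $\varepsilon r_k$ on this one record.

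Conversely, two admissible trajectories with the same $y_{0:k}$ differ by a trajectory that is invisible up to $k$ and has size at most $2/\varepsilon$. Any choice $\hat d_k\in[\![d_k]\!]^+$ therefore has error at most $2r_k/\varepsilon$. ∎

Next, we change variables so that each noise sample enters at most one measurement. We use the Smith form [16]: a polynomial matrix can be diagonalized by left and right multiplication with unimodular matrices, that is, polynomial matrices with polynomial inverses.

**Lemma 2 (Decoupled Form).** There are a unimodular matrix $V$, rational matrices $M,g,K,R,f$, and integers $\tau_1,\dots,\tau_{\bar m}\ge0$ with the following properties. These matrices and $M^{-1}$ have no pole at $\zeta=0$. With $\tau_i=\infty$ for $i>\bar m$, the signals $\eta=My$ and $\tilde w=V^{-1}w$ satisfy
$$\eta_{i,t}=\begin{cases}g_{i,t}\theta,&t<\tau_i,\\ g_{i,t}\theta+\tilde w_{i,t-\tau_i},&t\ge\tau_i,\end{cases} \tag{4}$$
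$$d=K\eta+R\tilde w+f\theta. \tag{5}$$
Here $g_{i,t}$ is row $i$ of the coefficient $g_t$. Column $i$ of the coefficient $R_j$ vanishes for $j\ge\tau_i$.

*Proof.* From (3), $y=P_ww+P_\theta\theta$ and $d=T_ww+T_\theta\theta$, where
$$P_w=D+\zeta C(I-\zeta A)^{-1}B,\qquad P_\theta=C(I-\zeta A)^{-1}Z,$$
$$T_w=\zeta L(I-\zeta A)^{-1}B,\qquad T_\theta=L(I-\zeta A)^{-1}Z.$$
Let $\chi=\det(I-\zeta A)$, so that $\chi P_w$ is polynomial. Choose unimodular $U,V$ such that the only nonzero entries of $U\chi P_wV$ are diagonal entries $\zeta^{\tau_i}\pi_i(\zeta)$, $i\le\bar m$, with $\pi_i(0)\ne0$. Then (4) holds with
$$M=\operatorname{diag}(\pi_1^{-1},\dots,\pi_{\bar m}^{-1},1,\dots,1)\,\chi U,\qquad g=MP_\theta .$$

For $i\le\bar m$, write column $i$ of $T_wV$ as $R^{(i)}+\zeta^{\tau_i}K^{(i)}$, where $R^{(i)}$ consists of its Taylor terms of degree below $\tau_i$. For $i>\bar m$, let $R^{(i)}$ be the whole column. Let $R$ and $K$ have these columns, with the remaining columns of $K$ zero. Then (5) holds with $f=T_\theta-Kg$. ∎

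The records $y_{0:k}$ and $\eta_{0:k}$ determine each other. Also, $\max_{t\le k}\|w_t\|$ and $\max_{t\le k}\|\tilde w_t\|$ agree up to constant factors, because $V$ and $V^{-1}$ are polynomial.

Choose $\mu\ge\max\{1,\tau_1,\dots,\tau_{\bar m}\}$ such that $g_t$ satisfies a monic scalar recurrence of order $\mu$ for all $t\ge0$. Define
$$\Omega_t=\operatorname{col}(g_t,\dots,g_{t+\mu-1}),\qquad \mathcal K=\ker Q\cap\ker\Omega_0,$$
$$\mathcal P=\{\theta:\ g_{i,t}\theta=0\text{ whenever }t<\tau_i\}.$$
By the recurrence, the equations with $t<\mu$ already define $\mathcal P$, and $\mathcal K\subseteq\mathcal P$. Let the columns of $\Pi$ be a basis of a complement of $\mathcal K$ in $\mathcal P$. For $\kappa\ge0$, put
$$\Psi_\kappa=\operatorname{col}(Q,\Omega_0,\Omega_\kappa,\Omega_{2\kappa},\dots,\Omega_{\mu\kappa})\Pi,\qquad \Lambda_\kappa=\operatorname{col}(f_{\mu\kappa},\dots,f_{\mu\kappa+\mu-1})\Pi,$$
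$$a_\kappa=\operatorname{tr}\big(\Lambda_\kappa\operatorname{adj}(\Psi_\kappa^\top\Psi_\kappa)\Lambda_\kappa^\top\big),\qquad b_\kappa=\det(\Psi_\kappa^\top\Psi_\kappa). \tag{6}$$
If $\mathcal P=\mathcal K$, put $a_\kappa=0$ and $b_\kappa=1$. Both sequences are rational, and $b_\kappa>0$.

These data define two rates. The first accounts for the noise that the measurements do not reveal:
$$\varphi^w_k=\begin{cases}0,&R=0,\\ 1,&R\ne0\text{ has no pole in }|\zeta|\le1,\\ k^{j+1},&\operatorname{ord}R=k^j,\\ \operatorname{ord}R,&\operatorname{ord}R\text{ grows exponentially.}\end{cases}$$
The second accounts for the initial state. Put $\varphi^\theta_k=0$ if $\operatorname{ord}a=0$. Otherwise, write $\operatorname{ord}a=\rho_a^\kappa\kappa^{\alpha_a}$ and $\operatorname{ord}b=\rho_b^\kappa\kappa^{\alpha_b}$, and put
$$\varphi^\theta_k=(\rho_a/\rho_b)^{k/(2\mu)}\,k^{(\alpha_a-\alpha_b)/2}.$$

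**Theorem 1 (Existence Condition and Rate).** Let Assumptions 1 and 2 hold, and consider the condition
$$LA^k(\mathcal V\cap\mathcal N)=\{0\},\qquad k=N,\dots,2N-1. \tag{7}$$

1. If (7) fails, then $e_k=\infty$ for infinitely many $k$.
2. If (7) holds, then $e_k$ has the larger of the rates $\varphi^w_k$ and $\varphi^\theta_k$. This rate is $0$ or $\rho^kk^\alpha$, with $\rho>0$ and $\alpha\in\mathbb Z$.

Consequently, a bounded DO exists if and only if (7) holds, $R$ has no pole in $|\zeta|\le1$, and $\operatorname{ord}a\lesssim\operatorname{ord}b$.

*Proof.* See Appendix A. ∎

**Remark 1.** For rational system data, the test is a finite exact computation, since each order is read from the poles of a rational function. The theorem also decides convergence: $e_k\to0$ if and only if (7) holds, $R=0$, and $\varphi^\theta_k\to0$. Every pair $(\rho,\alpha)\in(0,\infty)\times\mathbb Z$ occurs (Example 4).

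**Remark 2.** The inner inclusions in Assumption 2 are needed only for necessity and the lower bounds. For ranges that satisfy only the outer inclusions, such as finite noise alphabets, we claim only sufficiency and the upper bound.

### B. Explicit Forms of the Condition

For $\lambda\in\mathbb C$, let $\mathcal N_\lambda=\mathcal N\cap\ker(A-\lambda I)^N$, taken over $\mathbb C$. The determinants in (6) can be avoided when
$$L\mathcal N_\lambda=\{0\}\qquad\text{for all }|\lambda|>1. \tag{8}$$
This holds whenever $S$ has spectral radius at most one, because vectors of $\mathcal N_\lambda$ with $|\lambda|>1$ then have zero $\xi$-component. It therefore covers polynomial and sinusoidal disturbance models, even for unstable plants.

Define the *degree gap*
$$\alpha^*=\sup\,(\deg d-\deg w), \tag{9}$$
taken over all invisible trajectories $(\theta,w)$ in which $w$ is rational and polynomially bounded.

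**Theorem 2 (Degree Gap).** Let Assumptions 1 and 2, (7) and (8) hold. Then $\alpha^*\in\{0,\dots,N\}$, and $1+e_k$ has rate $k^{\alpha^*}$. In particular, a bounded DO exists if and only if $\alpha^*=0$. Moreover, $\alpha^*$ is the least integer $\beta\ge0$ such that $\varphi^w_k\lesssim k^\beta$ and
$$\theta\in\mathcal P,\ \ g_t\theta=O(t^j)\ \Longrightarrow\ f_t\theta=O(t^{j+\beta}),\qquad j=0,\dots,\mu-1. \tag{10}$$

*Proof.* See Appendix B. ∎

Each implication in (10) is an inclusion between kernels formed from the partial fractions of $g$ and $f$, so it is a rank test.

For a full-dimensional initial range, Lemma 2 is not needed to check existence. Define, over $\mathbb C$,
$$\mathcal D_\lambda=\mathcal N_\lambda\cap\{(A-\lambda I)z+Bw:\ Cz+Dw=0\},$$
$$\alpha_\lambda=\min\{j\ge0:\ L(A-\lambda I)^j\mathcal D_\lambda=\{0\}\}.$$

**Theorem 3 (Full-Dimensional Initial Range).** Let Assumptions 1 and 2 hold with $\operatorname{rank}Z=N$. A bounded DO exists if and only if (7) and (8) hold and
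$$L\mathcal D_\lambda=\{0\}\qquad\text{for all }|\lambda|=1. \tag{11}$$
More precisely, suppose that (7) holds. If (8) holds, then $\alpha^*=\max_{|\lambda|=1}\alpha_\lambda$. If (8) fails, then $e_k$ has the exponentially growing rate $\operatorname{ord}(LA^k|_{\mathcal N})$.

*Proof.* See Appendix C. ∎

We now specialize to disturbances with a bounded $\nu$-th difference, $\nu\ge1$. Let $\Delta d_k=d_{k+1}-d_k$ and $w_k=\operatorname{col}(v_k,\Delta^\nu d_k)$, with $E=[E_v\;\,0]$ and $D=[D_v\;\,0]$. The vector $\xi_0=\operatorname{col}(d_0,\dots,\Delta^{\nu-1}d_0)$ is arbitrary. The range of $x_0$ is the sum of a subspace $\operatorname{im}X$ and a bounded set with nonempty interior.

Let $O=\operatorname{col}(\Xi,\Xi\Phi,\dots,\Xi\Phi^{n+\nu})$. Let $\bar I$ be the conformal block matrix with identities strictly below the diagonal and zeros elsewhere. Put
$$O_j=\bar I^{\,j}OG,\qquad Y=\bar IOE_v+\operatorname{col}(D_v,\dots,D_v).$$

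**Corollary 1 (Rank Conditions).** For this model, under Assumptions 1 and 2, consider
$$\operatorname{rank}[OX\;\;O_1\cdots O_\nu]=\operatorname{rank}(OX)+\nu q, \tag{12}$$
$$\operatorname{rank}[O\;\;Y\;\;O_1\cdots O_{j+1}]=\operatorname{rank}[O\;\;Y\;\;O_1\cdots O_j]+q. \tag{13}$$
A bounded DO exists if and only if (12) holds and (13) holds for $j=1$. Under (12), $1+e_k$ has rate $k^\alpha$, where $\alpha$ is the number of $j\in\{1,\dots,\nu\}$ for which (13) fails.

*Proof.* The only eigenvalue of $S$ is $1$, so $L\mathcal N_\lambda=\{0\}$ for $\lambda\ne1$. Hence (8) holds, and only $\alpha_1$ can be nonzero.

If $w$ is constant, then $d_t=\sum_{i=0}^\nu\binom ti\Delta^id_0$, and
$$y_{0:n+\nu}=Ox_0+Yv+\sum_{i=0}^{\nu}O_{i+1}\Delta^id_0 .$$
The output satisfies the recurrence with characteristic polynomial $\det(sI-\Phi)(s-1)^{\nu+1}$. It therefore vanishes identically once these $n+\nu+1$ samples vanish.

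Take $w=0$ and $x_0\in\operatorname{im}X$. A polynomial $d$ is eventually zero only if $\xi_0=0$, so (7) is equivalent to (12).

Likewise, (13) fails exactly when some invisible trajectory with constant $w$ has $\deg d=j$. Taking differences of the trajectory shows that these $j$ form an initial segment of $\{1,\dots,\nu\}$. Each such $j$ is at most $\alpha^*$ by (9). If $\alpha^*\ge1$, Step 1 of Appendix C attains $\alpha^*=\alpha_1$ with a constant $w$. Thus $\alpha=\alpha^*$, and Theorems 2 and 3 give the claims. ∎

### C. Comparison to Existing Results

Theorem 1 of [1] treats $\nu=1$ and $Y=0$. It states that, for any range of $x_0$, a bounded DO exists if and only if
$$\operatorname{rank}[O\;\;\bar IOG]=\operatorname{rank}O+q, \tag{14}$$
where $O$ has $n$ block rows. With at least $n+1$ block rows, (14) is (12) for $X=I$. In that case (12) implies (13), since an invisible ramp has an invisible nonzero constant as its difference. We thus recover the result of [1] for an arbitrary initial state, with one more block row. Example 1 shows that this row is needed.

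For a bounded range of $x_0$ with nonempty interior, (14) is not necessary with any number of rows (Example 2). By Corollary 1, the correct condition is
$$\operatorname{rank}[O\;\;\bar IOG\;\;\bar I^2OG]=\operatorname{rank}[O\;\;\bar IOG]+q, \tag{15}$$
with $n+2$ block rows. Here (12) reads $\operatorname{rank}O_1=q$. It follows from (15), because $O_1d=0$ implies $O_2d=0$. In words, (14) excludes invisible constant disturbances, whereas (15) excludes only invisible ramps.

Lower-dimensional ranges of $x_0$ are covered by Theorem 2. In the model of [1] we have $\deg d\le\deg w+1$. Hence, for every range allowed by Assumption 2, the error is eventually bounded, has rate $k$, or is infinite infinitely often.

Functional detectability [7] requires $L\mathcal N_\lambda=\{0\}$ for all $|\lambda|\ge1$. On the unit circle, (11) requires this only for the subspace $\mathcal D_\lambda$. The case $L=I$ of the existence condition in Theorem 3, with a bounded initial range and separate noise on every sensor, is essentially the problem of [10]. We do not claim that case as new.

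The Gram matrix in (6) resembles the closed forms for Kalman filters with singular initial covariance and no process noise [12]. What allows its use for persistent bounded noise is the decoupling in Lemma 2 together with the sampling in Lemma 4.

## IV. A Complete and Order-Optimal Disturbance Observer

By (4), the signal $\eta$ measures the fixed vector $\theta$ with bounded errors. Algorithm 1 estimates $\theta$ by least squares, with weights
$$\omega_{k,t}=\frac1{k+1}+\mathbf 1_{\{t<\mu\}}+\mathbf 1_{\{t>k-\mu\}} .$$
The three terms control the modes of $g$ on, inside and outside the unit circle, respectively.

**Algorithm 1** (for the centered system (3)).

1. Compute $M,K,g,f,\tau_i$ and $\mu$ offline.
2. At time $k$, update $\eta=My$, $K\eta$, and $\sum_{t\le k}g_t^\top\eta_t$. Keep the first $\mu$ and the latest $\mu$ samples of $\eta$.
3. For $k\ge\mu$, let $\hat\theta_k$ be the least-norm minimizer of
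$$\|Q\theta\|^2+\sum_{t=0}^k\omega_{k,t}\|\eta_t-g_t\theta\|^2 \tag{16}$$
subject to $g_{i,t}\theta=\eta_{i,t}$ for $t<\min\{\tau_i,\mu\}$.
4. Output $\hat d_k=(K\eta)_k+f_k\hat\theta_k$. For $k<\mu$, output $0$.

The estimate $\hat\theta_k$ is a linear function of the quantities stored in Line 2, with a gain that does not depend on the data. The filters $M$ and $K$ are finite-dimensional. Hence the memory does not grow with $k$.

**Theorem 4 (Completeness and Order Optimality).** Let Assumptions 1 and 2 and (7) hold. The worst-case error of Algorithm 1 is at most $c\,e_k$ for all large $k$, where $c$ does not depend on $k$. In particular, Algorithm 1 is bounded whenever a bounded DO exists.

*Proof.* See Appendix D. ∎

**Remark 3.** The theorem assumes exact arithmetic, and the internal filters need not be stable. We do not optimize the constant $c$.

## V. Examples

Examples 1–3 use the model of [1], with $|\Delta d_k|\le1$.

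**Example 1 (The Missing Row).** Let $n=1$, $\Phi=0$ and $G=\Xi=1$. With $n$ block rows, $\bar I=0$ and (14) fails. However, $y_k=d_{k-1}$, so $\hat d_k=y_k$ has error at most one for $k\ge1$.

**Example 2 (Bounded Initial State).** Let
$$\Phi=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad G=\begin{bmatrix}1\\0\end{bmatrix},\qquad \Xi=[1\;\;-1],\qquad\|x_0\|\le1.$$
The constant trajectory $x=(1,1)^\top$, $d=1$ is invisible, so (14) fails with any number of rows. On the other hand, $\sum_{t=1}^ky_t=d_{k-1}-x_0^{(1)}$. This sum is a DO with error at most two.

In Corollary 1, the columns of $O$ span the first two coordinates of $\mathbb R^4$, while $O_1=(0,1,0,0)^\top$ and $O_2=(0,0,1,1)^\top$. Thus (15) holds. Adding measurement noise with any positive bound gives $Y=(1,1,1,1)^\top$. Then (13) fails, and the error has rate $k$.

**Example 3 (Lower-Dimensional Initial Range).** Let $x_k=(d_{k-1},\dots,d_{k-4})^\top$ and
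$$y_k=d_{k-1}-3d_{k-2}+3d_{k-3}-d_{k-4}.$$
If $x_0=\theta(1,1,1,1)^\top$ with $|\theta|\le1$, invisibility up to $k$ forces $d_t=\theta$ for $t<k$. A bounded DO therefore exists.

If instead $x_0=\theta(1,4,9,16)^\top$, invisibility forces $d_t=\theta t^2$ for $t<k$. The increment bound allows $|\theta|\asymp1/k$, so $e_k\asymp k$. Existence thus depends on the direction of the initial segment. In the second case, the only invisible trajectory with bounded increments is zero. This is why (9) must include growing $w$.

**Example 4 (All Rates Occur).** Let the plant and the exosystem be single Jordan blocks, with $G=0$ and with initial states determined by one scalar $|\theta|\le1$, so that
$$y_k=\theta\binom ki\lambda_1^k+w_k,\qquad d_k=\theta\binom kj\lambda_2^k,\qquad|w_k|\le1 .$$
For $\lambda_1>1$ and $\lambda_2>0$, invisibility up to $k$ allows $|\theta|\asymp k^{-i}\lambda_1^{-k}$. Hence $e_k\asymp(\lambda_2/\lambda_1)^kk^{j-i}$, which realizes every $(\rho,\alpha)$.

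**Example 5 (Condition (8) Cannot Be Dropped from Theorem 2).** Let
$$y_k=2^k(\theta_1+k\theta_2)+w_k,\qquad d_k=2^k\theta_1,\qquad\|\theta\|\le1,\quad|w_k|\le1 .$$
Here $\alpha^*=0$. Indeed, every fixed invisible trajectory satisfies $|d_k|\lesssim|w_k|$, even if $w$ grows exponentially.

However, $\theta=2^{-k}(-k,1)$ is invisible up to $k$ with $w_t=2^{t-k}(k-t)\in[0,1/2]$, and it gives $|d_k|=k$. The measurements at times $k-1$ and $k$ show that $r_k\le3k+1$. Thus $e_k\asymp k$. The worst initial direction changes with $k$, and the determinants in (6) account for this.

## VI. Conclusion

For time-invariant systems with ranges as in Assumption 2, we have given a necessary and sufficient condition for a bounded DO to exist and determined the order of the minimax error. In the main special cases the condition reduces to rank tests, which show how it depends on initial knowledge and sensor noise. A linear DO with fixed memory attains the optimal order. The leading constants, and necessity for ranges without relative interior, are not determined here.

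## Appendix A: Proof of Theorem 1

We begin with three lemmas.

**Lemma 3.** If $s$ is rational, then $\|s_k\|$ has rate $\operatorname{ord}s$.

*Proof.* If $s$ satisfies a recurrence of order $j$, the vector $\operatorname{col}(s_k,\dots,s_{k+j-1})$ evolves under a fixed matrix. Its norm is equivalent to the sum of the norms of its spectral components. The component at $0$ eventually vanishes. The component at $\lambda\ne0$ is $\lambda^k$ times a vector polynomial with the same degree as $p_\lambda$. ∎

The recurrence for $g$ gives $\Omega_{t+1}=H\Omega_t$, where $H$ is a block companion matrix whose minimal polynomial has degree $\mu$.

**Lemma 4 (Sampling).** Let $\psi_{t+1}=H\psi_t$ and fix $c>0$. For integers $0\le t_1<\dots<t_\mu\le k$ with $t_{i+1}-t_i\ge ck$,
$$m_k:=\max_{t\le k}\|\psi_t\|\lesssim\|\psi_0\|+\|\psi_k\|+\sum_{i=1}^\mu\|\psi_{t_i}\|. \tag{17}$$
For $|\lambda|=1$, the coefficient of $t^j\lambda^t$ in $\psi_t$ has norm $\lesssim k^{-j}m_k$. There is $\gamma>1$ such that the component $\psi^u_t$ belonging to the eigenvalues $|\lambda|>1$ satisfies $\|\psi^u_t\|\lesssim\gamma^{t-k}m_k$ for $t\le k$. All constants depend only on $H$ and $c$.

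*Proof.* Split $\psi_t$ by the spectral projections of $H$. The part with $|\lambda|<1$ is bounded by a multiple of $\|\psi_0\|$. On the part with $|\lambda|>1$, the powers of $H^{-1}$ decay geometrically, so $\|\psi^u_t\|\lesssim\gamma^{t-k}\|\psi_k\|$.

For $|\lambda|=1$, the component is $\lambda^tp(t/k)$, where $p$ is a polynomial of degree below $\mu$. The nodes $t_i/k$ lie in $[0,1]$ and are $c$-separated. Lagrange's formula therefore bounds every coefficient of $p$ by a multiple of $\max_i\|\psi_{t_i}\|$. This proves (17). The choice $t_i=i\lfloor k/\mu\rfloor$ gives the bound on the coefficients. ∎

Define
$$|\theta|_k=\max\{\|Q\theta\|,\|g_0\theta\|,\dots,\|g_k\theta\|\},\qquad h_k=\sup\{\|f_k\theta\|:\theta\in\mathcal P,\ |\theta|_k\le1\}.$$
For $k\ge\mu$, the seminorm $|\cdot|_k$ has null space $\mathcal K$. The recurrence also gives, uniformly in $\theta$,
$$|\theta|_k\le|\theta|_{k+1}\lesssim|\theta|_k. \tag{18}$$
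For $\theta\in\mathcal P$, define
$$\tilde w^\theta_{i,t}=-g_{i,t+\tau_i}\theta\quad(i\le\bar m),\qquad\tilde w^\theta_{i,t}=0\quad(i>\bar m). \tag{19}$$
By (4), the trajectory $(\theta,V\tilde w^\theta)$ is invisible.

**Lemma 5 (Splitting).** $r_k\asymp\sum_{j=0}^k\|R_j\|+h_k$.

*Proof.* Let $k\ge\mu$, and take a trajectory that is invisible up to $k$ and has size at most one. Then $\eta_{0:k}=0$, and $\tilde w_{0:k}$ is bounded by a constant. By (4), $\theta\in\mathcal P$ and $|\theta|_k\lesssim1$. By (5), $d_k=(R\tilde w)_k+f_k\theta$. This gives the upper bound.

For the lower bound, observe that $\eta_{0:k}$ involves only the samples $\tilde w_{i,t}$ with $t\le k-\tau_i$. The term $(R\tilde w)_k$ involves only those with $t>k-\tau_i$.

First take $\theta=0$. Set the samples of the first kind to zero and those of the second kind to $\pm1$. Then $\eta_{0:k}=0$. With suitable signs, any chosen entry of $d_k$ equals the sum of the absolute values in the corresponding row of $R_0,\dots,R_k$. Hence $r_k\gtrsim\sum_{j\le k}\|R_j\|$.

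Next take $\theta\in\mathcal P$ with $|\theta|_k\le1$. Use (19) for the samples of the first kind and zero for the others. Then $\eta_{0:k}=0$, the size is bounded by a constant, and $d_k=f_k\theta$. Hence $r_k\gtrsim h_k$. ∎

We now prove the theorem.

*Step 1 (Finiteness).* Since $g=MP_\theta$, we have $g\theta=0$ exactly when $Z\theta\in\mathcal N$. Thus $Z\mathcal K=\mathcal V\cap\mathcal N$, and $f_k\theta=LA^kZ\theta$ for $\theta\in\mathcal K$.

Suppose that (7) fails for some $z\in\mathcal V\cap\mathcal N$. The matrix $A$ is invertible on $\operatorname{im}A^N$, so $(LA^kz)_{k\ge N}$ satisfies a recurrence that can be run backward. This sequence is not identically zero, and hence is nonzero infinitely often. Scaling $z$ gives $r_k=\infty$ at these times, which proves part 1.

If (7) holds, the Cayley–Hamilton theorem gives $f_k\mathcal K=\{0\}$ for all $k\ge N$. We may then restrict $\theta$ to $\operatorname{im}\Pi$ in the definition of $h_k$. If $\mathcal P=\mathcal K$, then $h_k$ is eventually zero, and Steps 2 and 3 are unnecessary.

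*Step 2 (Rate of $h_k$).* Apply (17) to $\psi_t=\Omega_t\Pi\vartheta$, with horizon $\mu\kappa$ and nodes $t_i=i\kappa$. Together with (18), this gives
$$|\Pi\vartheta|_k\asymp\|\Psi_\kappa\vartheta\|,\qquad\mu\kappa\le k<\mu\kappa+\mu,$$
uniformly in $\vartheta$. Let $W_\kappa=\Psi_\kappa^\top\Psi_\kappa$, which is positive definite. For these $k$ we obtain $h_k\asymp\|f_k\Pi W_\kappa^{-1/2}\|$, and therefore
$$\sum_{j=0}^{\mu-1}h_{\mu\kappa+j}^2\asymp\operatorname{tr}(\Lambda_\kappa W_\kappa^{-1}\Lambda_\kappa^\top)=\frac{a_\kappa}{b_\kappa}. \tag{20}$$

By (18), the quadratic forms $W_{\kappa+1}$ and $W_\kappa$ are uniformly equivalent, so $b_{\kappa+1}\asymp b_\kappa$. Lemma 3 then gives $b_\kappa\asymp\operatorname{ord}b$, with no window. It also shows that $a_\kappa$ has rate $\operatorname{ord}a$. By (20), $h_k$ has rate $\varphi^\theta_k$.

*Step 3 (Integer Exponent).* By the Cauchy–Binet formula, $b_\kappa$ is the sum of the squared maximal minors of $\Psi_\kappa$. For a row $\ell$ of $\Lambda_\kappa$,
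$$\ell\operatorname{adj}(W_\kappa)\ell^\top=\det(W_\kappa+\ell^\top\ell)-\det W_\kappa .$$
This is the sum of the squares of those maximal minors of $\operatorname{col}(\Psi_\kappa,\ell)$ that use the last row. Hence each of $a$ and $b$ has the form $\|s_\kappa\|^2$ for a rational vector sequence $s$. By Lemma 3, its order is $(\operatorname{ord}s)^2$. Thus $\alpha_a$ and $\alpha_b$ are even.

*Step 4 (Conclusion).* Summing the estimate of Lemma 3 shows that $\sum_{j\le k}\|R_j\|\asymp\varphi^w_k$. Lemmas 1 and 5 now give part 2 and the existence condition. ∎

## Appendix B: Proof of Theorem 2

The pair induced by $(A,C)$ on $\mathbb R^N/\mathcal N$ is observable. Choose $K_o$ such that $A_o=A+K_oC$ is nilpotent on this quotient. Then $\operatorname{im}A_o^N\subseteq\mathcal N$ and $A_o=A$ on $\mathcal N$, so
$$LA_o^k=LA^{k-N}A_o^N,\qquad k\ge N. \tag{21}$$
A trajectory that is invisible up to $k$ satisfies
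$$d_k=LA_o^kZ\theta+\sum_{t<k}LA_o^{k-1-t}(B+K_oD)w_t. \tag{22}$$
Under (8), equation (21) gives $\|LA_o^k\|=O(k^{N-1})$. Hence $d$ in (9) is polynomially bounded, with $\deg d\le\deg w+N$. The zero trajectory shows that $\alpha^*\ge0$, so $\alpha^*\in\{0,\dots,N\}$.

Let $\beta$ be the least integer described in the theorem. Step 1 shows that it exists.

*Step 1 ($\beta\le\alpha^*$).* The columns $R^{(i)}$ with $i\le\bar m$ are polynomials. For $i>\bar m$, take $\theta=0$, and let $\tilde w$ have the scalar series $s$ in entry $i$ and zero elsewhere. This trajectory is invisible, with $d=R^{(i)}s$. The choice $s=1$ shows that $R^{(i)}$ is polynomially bounded.

If $R^{(i)}$ has a pole of order $j+1$ at $1/\lambda$ with $|\lambda|=1$, choose $s=1/(1-\lambda\zeta)$. Then $d$ has a pole of order $j+2$. The real or imaginary part of this trajectory has $\deg w=0$ and $\deg d\ge j+1$. Thus $j+1\le\alpha^*$, and $\varphi^w_k\lesssim k^{\alpha^*}$.

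Now let $\theta\in\mathcal P$ with $g_t\theta=O(t^j)$. The trajectory (19) has $w_t=O(t^j)$, and hence $d_t=O(t^{j+\alpha^*})$. Only polynomial columns of $R$ act on $\tilde w^\theta$, so $(R\tilde w^\theta)_t=O(t^j)$. By (5), $f_t\theta=O(t^{j+\alpha^*})$. Therefore $\beta\le\alpha^*$.

*Step 2 ($r_k\lesssim k^\beta$).* By Lemma 5, it suffices to bound $h_k$. Let
$$\Theta_j=\{\theta\in\operatorname{im}\Pi:\ g_t\theta=O(t^j)\},\qquad j=0,\dots,\mu-1.$$
Fix a complement of $\Theta_{j-1}$ in $\Theta_j$ for each $j\ge1$, and a complement of $\Theta_{\mu-1}$ in $\operatorname{im}\Pi$. Write $\theta\in\operatorname{im}\Pi$ accordingly as
$$\theta=\theta_0+\theta_1+\dots+\theta_{\mu-1}+\theta_u .$$

Suppose that $|\theta|_k\le1$. Then $\max_{t\le k}\|\Omega_t\theta\|\lesssim1$ by (18). Also $\|\theta_0\|\lesssim\|\theta\|\lesssim1$, because $|\cdot|_\mu$ is a norm on $\operatorname{im}\Pi$.

The component of $\Omega_t\theta$ with $|\lambda|>1$ depends only on $\theta_u$, and at $t=0$ this dependence is injective. Lemma 4 therefore gives $\|\theta_u\|\lesssim\gamma^{-k}$.

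For $j\ge1$, let $\sigma_j(\theta)$ collect the coefficients of $t^j\lambda^t$, $|\lambda|=1$, in $\Omega_t\theta$. This linear map vanishes on $\Theta_{j-1}$ and is injective on its chosen complement in $\Theta_j$. By Lemma 4, $\|\sigma_j(\theta)\|\lesssim k^{-j}$. Since
$$\sigma_j(\theta_j)=\sigma_j(\theta)-\sigma_j(\theta_u)-\sum_{i>j}\sigma_j(\theta_i),$$
descending induction gives $\|\theta_j\|\lesssim k^{-j}$. Applying (10) to a basis of $\Theta_j$ yields, for every $j\ge0$,
$$\|f_k\theta_j\|\lesssim k^{j+\beta}\|\theta_j\|\lesssim k^\beta .$$

It remains to treat $\theta_u$. Bounding the components with $|\lambda|>1$ and $|\lambda|\le1$ separately gives
$$\|\Omega_t\theta_u\|\lesssim\gamma^{t-k}+(t+1)^{\mu-1}\gamma^{-k}\lesssim\gamma^{t-k},\qquad t\le k .$$
The trajectory (19) for $\theta_u$ thus has $\|\tilde w_t\|+\|w_t\|\lesssim\gamma^{t-k}$ for $t\le k$. By (22), it satisfies
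$$\|d_k\|\lesssim k^{N-1}\gamma^{-k}+\sum_{t<k}(k-t)^{N-1}\gamma^{t-k}\lesssim1 .$$
The term $(R\tilde w)_k$ is bounded as well, so $\|f_k\theta_u\|\lesssim1$ by (5). Hence $h_k\lesssim k^\beta$.

*Step 3 (Lower Bound).* If $\alpha^*\ge1$, take a trajectory attaining (9). Its size at time $k$ is $O(k^{\deg w})$, so $r_k\gtrsim\|d_k\|k^{-\deg w}$. Since $\operatorname{ord}d=k^{\deg d}$, Lemma 3 gives $\max_{j\le j_0}r_{k+j}\gtrsim k^{\alpha^*}$ for some fixed $j_0$.

Together with Steps 1 and 2, this shows that $\beta=\alpha^*$ and that $1+r_k$ has rate $k^{\alpha^*}$. For $\alpha^*=0$, Steps 1 and 2 already give both statements. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 3

By Theorem 1, we may assume (7). Steps 1 and 2 also assume (8).

Taking $z\in\mathcal N_\lambda$ and $w=0$ in the definition of $\mathcal D_\lambda$ shows that $(A-\lambda I)\mathcal N_\lambda\subseteq\mathcal D_\lambda$. In particular, $\mathcal D_\lambda$ is invariant under $A-\lambda I$.

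For a complex solution of the state and output equations with $w_t=\lambda^tw_0$, put $z'=z_1-\lambda z_0=(A-\lambda I)z_0+Bw_0$. Then
$$z_{t+1}-\lambda z_t=A^tz',\quad y_{t+1}-\lambda y_t=CA^tz',\quad d_{t+1}-\lambda d_t=LA^tz'. \tag{23}$$

*Step 1 ($\alpha^*\ge\alpha_\lambda$).* Let $|\lambda|=1$ and $\alpha_\lambda\ge1$. Choose $z'\in\mathcal D_\lambda$ with $L(A-\lambda I)^{\alpha_\lambda-1}z'\ne0$. Choose $z_0,w_0$ that produce $z'$ and satisfy $Cz_0+Dw_0=0$, and let $w_t=\lambda^tw_0$.

Since $y_0=0$ and $z'\in\mathcal N$, equation (23) gives $y\equiv0$. The sequence $\lambda^{-t}LA^tz'$ is a polynomial of degree $\alpha_\lambda-1$. By (23), $\lambda^{-t}d_t$ is a polynomial of degree $\alpha_\lambda$.

Since $\operatorname{rank}Z=N$, the real and imaginary parts of this solution are trajectories of (3). One of them has $\deg w=0$ and $\deg d=\alpha_\lambda$.

*Step 2 ($\alpha^*\le\max_{|\lambda|=1}\alpha_\lambda$).* Take a trajectory in (9) with $\deg w=j$ and $\deg d=j+i$, where $i\ge1$. The expansion of $d$ contains a term $\lambda^tp(t)$ with $|\lambda|=1$ and $p$ of degree $j+i$. By uniqueness of the expansions, the $\lambda$-components of $z$ and $w$ themselves solve the system equations with $y\equiv0$.

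Apply the operator $s_t\mapsto s_{t+1}-\lambda s_t$ to these components $j$ times. The result is a solution with $y\equiv0$ and $w_t=\lambda^tw_0$. In it, $\lambda^{-t}z_t$ is a polynomial, and $\lambda^{-t}d_t$ has degree exactly $i$.

By (23), $z'\in\mathcal N_\lambda$. Since $y_0=0$, we have $z'\in\mathcal D_\lambda$. Moreover, $\lambda^{-t}LA^tz'$ has degree $i-1$, so $L(A-\lambda I)^{i-1}z'\ne0$. Hence $i\le\alpha_\lambda$.

*Step 3 (Failure of (8)).* In this case $\operatorname{ord}(LA^k|_{\mathcal N})=\rho^kk^\alpha$ with $\rho>1$. Trajectories with $z_0\in\mathcal N$ and $w=0$ give $r_k\gtrsim\|LA^k|_{\mathcal N}\|$, and Lemma 3 gives the lower bound.

For the upper bound, take a trajectory counted in $r_k$. As in Lemma 5, $\theta\in\mathcal P$ and $|\theta|_k\lesssim1$. By (7), removing the $\mathcal K$-component of $\theta$ changes neither $y$ nor $d_k$ for $k\ge N$. We may thus assume $\|\theta\|\lesssim1$. Equations (21) and (22) then give $\|d_k\|\lesssim\rho^kk^\alpha$.

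The existence condition follows from these three steps, Theorem 2 and Lemma 1. ∎

## Appendix D: Proof of Theorem 4

The true $\theta$ satisfies the constraints in Line 3. By (4) and Assumption 2, its residuals $\eta_t-g_t\theta$ are uniformly bounded. Since $\sum_t\omega_{k,t}\le2\mu+1$, the cost (16) is bounded by a constant at $\theta$, and hence also at $\hat\theta_k$.

The difference $\delta=\theta-\hat\theta_k$ lies in $\mathcal P$. By the triangle inequality,
$$\|Q\delta\|^2+\sum_{t=0}^k\omega_{k,t}\|g_t\delta\|^2\lesssim1 .$$
With $k'=k-\mu+1$, the three terms of the weights give
$$\sum_{t\le k'}\|\Omega_t\delta\|^2\lesssim k,\qquad\|\Omega_0\delta\|\lesssim1,\qquad\|\Omega_{k'}\delta\|\lesssim1 .$$

Take $2\mu$ consecutive blocks of $\lfloor k'/(2\mu)\rfloor$ integers in $[0,k']$. In every second block, choose a time $t_i$ that minimizes $\|\Omega_t\delta\|$. Then $\|\Omega_{t_i}\delta\|\lesssim1$, and the gaps between these times are at least $k'/(4\mu)$ for large $k$. Lemma 4 gives $|\delta|_k\lesssim1$.

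By (5), the estimation error is $d_k-\hat d_k=(R\tilde w)_k+f_k\delta$. Lemmas 5 and 1 now yield
$$\|d_k-\hat d_k\|\lesssim\sum_{j\le k}\|R_j\|+h_k\asymp r_k\asymp e_k,$$
uniformly over all admissible trajectories. If a bounded DO exists, then (7) holds and $e_k$ is eventually bounded, so Algorithm 1 is bounded. ∎

## References

[1] Y. Li, Y. Cong, and J. Dong, "Existence and completeness of bounded disturbance observers: A set-membership viewpoint," arXiv:2309.02733, 2023. A journal version appeared in *IEEE Trans. Autom. Control*, pp. 2762–2769, 2025. All statements about [1] in this paper refer to the arXiv text.

[2] W.-H. Chen, J. Yang, L. Guo, and S. Li, "Disturbance-observer-based control and related methods—an overview," *IEEE Trans. Ind. Electron.*, vol. 63, no. 2, 2016.

[3] J.-L. Chang, "Applying discrete-time proportional integral observers for state and disturbance estimations," *IEEE Trans. Autom. Control*, vol. 51, no. 5, 2006.

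[4] K.-S. Kim and K.-H. Rew, "Reduced order disturbance observer for discrete-time linear systems," *Automatica*, vol. 49, no. 4, 2013.

[5] J. Su and W.-H. Chen, "Further results on 'Reduced order disturbance observer for discrete-time linear systems'," *Automatica*, vol. 93, 2018.

[6] T. Fernando, H. Trinh, and L. Jennings, "Functional observability and the design of minimum order linear functional observers," *IEEE Trans. Autom. Control*, vol. 55, no. 5, 2010.

[7] M. Darouach and T. Fernando, "Functional detectability and asymptotic functional observer design," *IEEE Trans. Autom. Control*, vol. 68, no. 2, 2023.

[8] M. Darouach, "Strong functional observability and strong functional detectability: Applications to functional observer design for systems with unknown inputs," arXiv:2611.27296, 2026.

[9] Y. Cong, X. Wang, and X. Zhou, "Stability of linear set-membership filters," arXiv:2203.13966, 2022.

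[10] H. Zhang, R. Ayoub, and S. Sundaram, "State estimation for linear systems with unknown inputs: Unknown input norm-observers and BIBOBS stability," in *Proc. Amer. Control Conf.*, 2015.

[11] Y. Li, Y. Cong, S. Wang, M. Guay, and J. Dong, "Asymptotic boundedness of distributed set-membership filtering," arXiv:2509.14106, 2025.

[12] M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, "Degenerate Kalman filter error covariances and their convergence onto the unstable subspace," arXiv:1604.02578, 2016.

[13] G. N. Nair, "A nonstochastic information theory for communication and state estimation," *IEEE Trans. Autom. Control*, vol. 58, no. 6, 2013.

[14] G. Everest, A. van der Poorten, I. Shparlinski, and T. Ward, *Recurrence Sequences*. Amer. Math. Soc., 2003.

[15] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

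[16] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.
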